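# Proportionally Fair Allocations from Bandit Feedback, Optimally Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent hands out $T$ units of a resource to $K$ individuals, and learns an individual's utility only from the noisy rewards that follow its allocations. For rewards in $[c,1]$, Wang and Rudin showed that, with probability $1-\delta$, the Fairly-Greedy rule comes within $O(\sqrt{K^5/(c^3T)}\log(KT/\delta))$ of the proportionally fair optimum. We determine the minimax rate of this problem up to universal constants, jointly in $K$, $T$, $c$ and $\delta$. For long horizons the rate is $K(K+\log(1/\delta))/(cT)$ when $c>0$, and $K\sqrt{(K+\log K\log(1/\delta))/T}$ when $c=0$. One formula covers these regimes and those in between. The rate is attained, without knowledge of $c$, by a greedy rule that gives each individual a pseudo-reward. With pseudo-reward one, the rule needs no tuning and is locally minimax optimal in expectation.

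## 1 Introduction

Advertising slots, training budgets and server time are often handed out one unit at a time, before anyone knows how much each recipient benefits. Suppose that individual $i$ has unknown mean utility $\mu_i$ and receives $n_i$ of the $T$ units. Proportional fairness (Kelly et al., 1998) asks us to maximize $\sum_i\mu_i\log n_i$. Under bandit feedback, $n_i$ is also the number of observations of $\mu_i$. An individual whose utility is underestimated therefore gets both a smaller share and fewer chances to correct the estimate.

Let $L_T$ be the gap between the best objective value and the one achieved. The main theorem of Wang and Rudin states that, for rewards in $[c,1]$, Fairly-Greedy satisfies

$$L_T=O\left(\sqrt{\frac{K^5}{c^3T}}\,\log\frac{KT}{\delta}\right)\quad\text{with probability at least }1-\delta. \tag{1}$$

We replace (1) by the best possible guarantee. Write $\ell=\log(1/\delta)$, and define

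$$\Lambda=\log\left(e+\min\left\{K,\frac T\ell\right\}\right),\qquad b=\max\left\{c,\sqrt{\frac{K+\ell\Lambda}{T}}\right\},$$

$$\Psi=\frac{K}{bT}\left(K+\ell\log\left(e+\min\left\{\frac{K\ell}{b^2T},\frac1b\right\}\right)\right). \tag{2}$$

Our results are as follows.

**1) The minimax rate.** Let $K\ge2$, $0\le c\le1/2$, $e^{-T}\le\delta\le1/4$ and $T\ge C_0K$, where $C_0$ is a universal constant. The smallest loss that can be guaranteed with probability $1-\delta$ is $\Theta(\Psi)$ (Theorems 1 and 2). No logarithmic factors are hidden. Three special cases are:

| Regime | Minimax rate |
|---|---|
| constant $\delta$ | $\min\{K^2/(cT),\ K^{3/2}/\sqrt T\}$ |
| $c>0$ and $T\ge K\ell/c^2$ | $K(K+\ell)/(cT)$ |
| $c=0$ and $T\ge K\ell$ | $K\sqrt{(K+\ell\log K)/T}$ |

**2) The original algorithm.** Fairly-Greedy itself satisfies a bound smaller than (1) by a factor of order at least $\sqrt{KT}$. It is minimax optimal whenever $c^2T\ge K+\ell\Lambda$ (Theorem 1).

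**3) Instance-dependent optimality.** A rule with no tuning has expected loss bounded by an explicit function of the means. For means at most $1/2$ and $T\ge\max\{C_0K,\,K^2/\sum_i\mu_i\}$, no algorithm improves on this function by more than a constant factor, even on a small neighborhood of the instance (Theorem 3).

### Related Works

Besides Wang and Rudin, the closest work is that of Berthet and Perchet (2017), who optimize a function of the pull proportions and list our objective, in Cobb–Douglas form, as an example. They prove an expected error of $O(\log^2T/T)$ for smooth, strongly convex losses, with constants polynomial in the inverse distance from the optimum to the boundary. They also describe a forced sampling phase for losses that diverge at the boundary. A rate near $1/T$ on a fixed instance was thus anticipated there. Their $K^2/T$ lower bound uses quadratic losses and does not match their upper bound. Our bounds match in all four parameters and hold when the optimum approaches the boundary.

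Sampling toward an unknown target allocation is also studied in clinical trials, where asymptotically efficient designs are known (Hu et al., 2009), and in active mean estimation (Antos et al., 2010; Carpentier et al., 2011; Aznag et al., 2026). Wang et al. (2021) bound the cumulative $\ell_1$ distance to merit-proportional exposure, and show that their criterion requires a minimum merit. For the loss $L_T$, no floor is needed.

Our dependence on $\delta$ has a precedent in estimating a distribution on $K$ symbols in relative entropy from $n$ i.i.d. samples. Mourtada (2025) proved that the minimax high-probability risk is of order $(K+\log K\log(1/\delta))/n$, that confidence-dependent additive smoothing attains it, and that the dependence on the confidence level is necessary. See also van der Hoeven et al. (2025). Three ideas used below have counterparts in that work: tuning the smoothing to $\delta$, treating severe underestimates separately, and hiding mass in the lower bound. In our problem the output is also the sampling design, which changes both the rates and the analysis.

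Comparing indices at an arm's last pull is standard in adaptive sampling (e.g., Carpentier et al., 2011). The running minimum of the index in Lemma 1 is analogous to the prevailing charge of Weber (1992). The lower bounds use Assouad's method (Tsybakov, 2009) and the usual bandit change of measure (Garivier et al., 2019).

## 2 Background and Setting

Throughout, $K\ge2$, $T\ge2K$, $\delta\in(0,1/4]$ and $\ell=\log(1/\delta)>1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

### The Bandit Problem

An instance consists of $K$ reward distributions on $[0,1]$, one per arm (individual), with means $\mu_i>0$. For $c\in[0,1]$, let $\mathcal P_c$ be the class of instances supported on $[c,1]$. Each arm has an i.i.d. sequence of rewards, independent of the other arms, and its $n$-th pull reveals the $n$-th term. A possibly randomized algorithm makes $T$ pulls in total, including any initialization. Let $n_{t,i}$ count the pulls of arm $i$ in the first $t$ rounds, and let $n_i=n_{T,i}$. Put

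$$M=\sum_i\mu_i,\qquad \lambda_*=M/T.$$

The proportionally fair allocation of a divisible resource gives $\mu_i/\lambda_*$ to arm $i$.

**Definition 1.** Let $f(x)=\sum_i\mu_i\log x_i$. Let $S^*$ maximize $f$ over integer allocations of $T$ units, and let $S_T=(n_1,\dots,n_K)$. The *loss* and the *fractional loss* are

$$L_T=f(S^*)-f(S_T),\qquad \bar L_T=\sum_i\mu_i\log\frac{\mu_i}{\lambda_*n_i}.$$

Both are infinite if some $n_i=0$.

We split the loss across arms using $d(x,y)=x\log(x/y)-x+y$. As a function of $y$, this is convex, decreasing on $(0,x]$ and increasing on $[x,\infty)$. Taylor's theorem in $x$ and the inequality $\log u\le u-1$ give

$$\frac{(x-y)^2}{2\max\{x,y\}}\le d(x,y)\le\frac{(x-y)^2}{y}. \tag{3}$$

**Proposition 1.** *For every $\lambda>0$,*

$$0\le L_T\le\bar L_T=\sum_i d(\mu_i,\lambda_*n_i)\le\sum_i d(\mu_i,\lambda n_i). \tag{4}$$

*If $\mu_i\ge2\lambda_*$ for all $i$, then*

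$$\bar L_T-L_T\le2\lambda_*^2\sum_i1/\mu_i. \tag{5}$$

*Proof.* Since $\sum_in_i=T$, expanding gives $\sum_id(\mu_i,\lambda n_i)=\bar L_T+d(M,\lambda T)$. The last term is nonnegative and vanishes at $\lambda_*$. The difference $\bar L_T-L_T$ is the least fractional loss of an integer allocation, so it is nonnegative. This proves (4).

For (5), round the numbers $\mu_i/\lambda_*$ up or down to integers $x_i$ with sum $T$. Then $|\lambda_*x_i-\mu_i|\le\lambda_*\le\mu_i/2$, and (3) gives $d(\mu_i,\lambda_*x_i)\le2\lambda_*^2/\mu_i$. □

Inequality (4) holds on every sample path, so $\lambda$ may depend on the data.

## 3 Algorithms

Let $U_i(n)$ be the sum of the first $n$ rewards of arm $i$. Given a *pseudo-reward* $a\ge0$, define

$$\widehat\mu_i(n)=\frac{U_i(n)}n,\qquad \widetilde\mu_i(n)=\frac{U_i(n)+a}{n},\qquad I_i(n)=\widetilde\mu_i(n)\log\left(1+\frac1n\right).$$

The index $I_i(n)$ estimates the gain in $f$ from one more pull of arm $i$.

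**Algorithm 1** Smoothed-Greedy$(a)$

1. In rounds $1,\dots,K$, pull every arm once.
2. In each round $t=K+1,\dots,T$, pull an arm $j_t\in\arg\max_iI_i(n_{t-1,i})$ and record its reward.

We study three choices of $a$. The choice $a=0$ is the Fairly-Greedy algorithm of Wang and Rudin. We use $a=1$ for expected loss, and

$$a_\delta=1+\ell\Lambda/K$$

for confidence $1-\delta$. None of these choices uses $c$, and $a_\delta$ does not depend on $T$ once $T\ge K\ell$.

## 4 Analysis

Section 4.1 proves the high-probability upper bounds, Section 4.2 the matching lower bound, and Section 4.3 the instance-dependent result. We will often use the following consequence of concavity:

$$\log(e+kx)\le k\log(e+x)\qquad(k\ge1,\ x\ge0). \tag{6}$$

### 4.1 Analysis for Smoothed-Greedy

Fix an instance in $\mathcal P_c$, and assume $a+c>0$. Define the *price* of the run as the smallest winning index,

$$\widehat\lambda=\min_{K<t\le T}\ \max_iI_i(n_{t-1,i})>0.$$

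**Lemma 1.** *For every arm $i$ there is an integer $m_i\in[1,n_i]$ such that*

$$\widetilde\mu_i(m_i)\le\widehat\lambda(m_i+1). \tag{7}$$

*If $n_i\ge2$, then also*

$$\widehat\lambda(n_i-1)\le\widetilde\mu_i(n_i-1). \tag{8}$$

*Proof.* Let round $t$ attain the minimum, and take $m_i=n_{t-1,i}$. Then $I_i(m_i)\le\widehat\lambda$. If $n_i\ge2$, the last pull of arm $i$ was made with the winning index $I_i(n_i-1)\ge\widehat\lambda$. Both claims follow from $1/(n+1)\le\log(1+1/n)\le1/n$. □

The next lemma bounds the losses of the arms by independent variables. It needs only an upper bound on the price.

**Lemma 2.** *Fix a deterministic $\lambda>0$, and put*

$$h=\max\{c,\sqrt{a\lambda}\},\qquad h_i=\max\{\mu_i,h\},\qquad H(z)=\log\left(e+\min\left\{\frac{\lambda z}{h^2},\frac1h\right\}\right).$$

*There are independent variables $Z_i\ge0$ with $\mathbb P(Z_i>z)\le3e^{-z}$ such that, on the event $\{\widehat\lambda\le\lambda\}$, every arm satisfies*

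$$d(\mu_i,\widehat\lambda n_i)\lesssim\lambda+\frac{a^2\lambda^2}{h_i^3}+\frac{\lambda Z_i}{h_i}+\frac{\lambda}{h}Z_iH(Z_i)\,\mathbb I\left[Z_i\ge\frac{\mu_ih}{16\lambda}\right]. \tag{9}$$

*Proof.* Fix an arm and drop its subscript, except in $h_i$. For a reward $Y\in[0,1]$ and $|\theta|\le1$, we have $\mathbb Ee^{\theta Y}\le1+\theta\mu+\theta^2\mu\le e^{(\theta+\theta^2)\mu}$. Ville's inequality for nonnegative supermartingales then gives

$$\mathbb P\left(\sup_{s\ge0}\left\{\theta(U(s)-\mu s)-\theta^2\mu s\right\}>z\right)\le e^{-z}. \tag{10}$$

Let $N=h_i/(8\lambda)$, and let $\phi(x)=x^2/(2\mu+x)$, which is increasing on $[0,\infty)$. With $s$ ranging over integers, define

$$V=\frac N2\sup_{s\ge N}\phi(|\widehat\mu(s)-\mu|),\qquad V'=\sup_{s\ge0}\left(\frac{\mu s}4-\frac{U(s)}2\right),\qquad Z=\max\{V,V'\}.$$

Taking $\theta=-1/2$ in (10) shows that $\mathbb P(V'>z)\le e^{-z}$. For $V$, choose $x$ with $N\phi(x)/2=z$ and let $\theta=x/(2\mu+x)$. If $V>z$, then some $s\ge N$ satisfies

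$$\theta|U(s)-\mu s|-\theta^2\mu s>s\theta(x-\theta\mu)\ge N\theta x/2=z.$$

By (10) with $\pm\theta$, this has probability at most $2e^{-z}$. So $Z$ has the claimed tail. It depends only on this arm's reward sequence, which gives independence.

Now assume $\widehat\lambda\le\lambda$, and write $y=\widehat\lambda n$. By (7),

$$c+\frac am\le\widetilde\mu(m)\le2\lambda m,\qquad y\ge\frac{\widetilde\mu(m)}2,\qquad y\ge\widehat\mu(m)-\lambda. \tag{11}$$

The first chain implies $m\ge m_0:=h/(2\lambda)$. We distinguish three cases.

*Case 1: $y<\mu$ and $\widetilde\mu(m)<\mu/4$.* Then $Z\ge V'\ge\mu m/8\ge\mu h/(16\lambda)$, so the indicator in (9) equals one. Moreover, $\mu\le\min\{8Z/m,1\}$. By (11),

$$d(\mu,y)\le\mu\log\frac\mu y\le\frac{8Z}m\log(e+r(m)),\qquad\text{where } r(s)=\frac{2\min\{8Z,s\}}{cs+a}.$$

Since $r(m)\le(m/m_0)r(m_0)$, inequality (6) bounds this by $(8Z/m_0)\log(e+r(m_0))$. Whichever term attains the maximum defining $h$, we have $cm_0+a\ge hm_0$. Thus $r(m_0)\le32\min\{\lambda Z/h^2,1/h\}$. Another use of (6) gives $d(\mu,y)\lesssim(\lambda/h)ZH(Z)$.

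*Case 2: $y<\mu$ and $\widetilde\mu(m)\ge\mu/4$.* By (11), $y\ge\mu/8$ and $m\ge\mu/(8\lambda)$. Together with $m\ge m_0$, this gives $m\ge N$. Also, $|y-\mu|\le|\widehat\mu(m)-\mu|+\lambda$.

*Case 3: $y\ge\mu$.* If $n=1$, then $d(\mu,y)\le y\le\lambda$, and (9) holds. Otherwise, $n\ge\max\{\mu/\lambda,m_0\}$ implies $n-1\ge n/2\ge N$. By (8), $y\le\widehat\mu(n-1)+a/N+\lambda$.

In Case 2, and in Case 3 with $n\ge2$, we have shown that $y\ge\mu/8$ and that

$$|y-\mu|\le|\widehat\mu(s)-\mu|+a/N+\lambda\quad\text{for some integer }s\ge N.$$

Here $2\mu+|y-\mu|\le25y$. Since $\phi(x_1+x_2+x_3)\le3\sum_j\phi(x_j)$ and $\phi(x)\le x$, inequality (3) yields

$$d(\mu,y)\le25\phi(|y-\mu|)\le75\left(\frac{2Z}N+\phi(a/N)+\lambda\right).$$

If $h_i=\mu$, then $\phi(a/N)\le(a/N)^2/(2\mu)=32a^2\lambda^2/h_i^3$. Otherwise $h>\mu\ge c$, so $h_i^2=a\lambda$ and $\phi(a/N)\le a/N=8a^2\lambda^2/h_i^3$. This proves (9). □

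We sum the terms $Z_iH(Z_i)$ by truncation, which keeps the factor $H(\ell)$ from multiplying $K$.

**Lemma 3.** *Let $Z_1,\dots,Z_K\ge0$ be independent with $\mathbb P(Z_i>z)\le3e^{-z}$. Let $H\ge1$ be nondecreasing, with $H(kz)\le kH(z)$ for $k\ge1$. With probability at least $1-\delta$,*

$$\sum_iZ_iH(Z_i)\lesssim KH(1)+\ell H(\ell).$$

*Proof.* Let $z_0=\ell+\log(6K)$, so that $\mathbb P(\max_iZ_i>z_0)\le\delta/2$. Put $X_i=Z_iH(Z_i)\mathbb I[Z_i\le z_0]$ and $s=1/(2H(z_0))$. Then $sX_i\le Z_i/2$ and $X_i\le H(1)Z_i(1+Z_i)$. Using $e^x\le1+xe^x$, we get

$$\mathbb Ee^{sX_i}\le1+sH(1)\,\mathbb E\left[Z_i(1+Z_i)e^{Z_i/2}\right]\le e^{CsH(1)}$$

for a universal $C$. By independence and Markov's inequality, with probability at least $1-\delta/2$,

$$\sum_iX_i\le CKH(1)+2H(z_0)\log(2/\delta)\le CKH(1)+4\ell H(z_0).$$

If $\ell\ge\log(6K)$, then $H(z_0)\le2H(\ell)$. Otherwise $\ell H(z_0)\le\ell z_0H(1)\le2\log^2(6K)H(1)\lesssim KH(1)$. □

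For $x>0$, define

$$H_x(z)=\log\left(e+\min\left\{\frac{Kz}{x^2T},\frac1x\right\}\right).$$

In this notation, $\Psi=\frac K{bT}(K+\ell H_b(\ell))$.

**Proposition 2.** *Let $0\le a\le2T/K$, and suppose that $x=\max\{c,\sqrt{aK/T}\}>0$. On every instance in $\mathcal P_c$, with probability at least $1-\delta$, Smoothed-Greedy$(a)$ satisfies*

$$\bar L_T\lesssim\frac K{xT}\left(KH_x(1)+\ell H_x(\ell)+\frac{(aK)^2}{x^2T}\right).$$

*Proof.* Some arm has $n_i\ge T/K\ge2$, and hence $u:=n_i-1\ge T/(2K)$. By (8),

$$\widehat\lambda\le\frac{1+a/u}{u}\le\frac{10K}T$$

on every sample path. Apply Lemma 2 with $\lambda=10K/T$. Then $h_i\ge h\ge x$, and $H\le10H_x$ by (6). Summing (9) and using (4) with the price $\widehat\lambda$, we obtain

$$\bar L_T\lesssim\frac{K^2}T+\frac{a^2K^3}{x^3T^2}+\frac K{xT}\sum_iZ_iH_x(Z_i).$$

The first term is $O(K^2/(xT))$ because $x\le\sqrt2$. By (6), Lemma 3 applies to $H_x$, and this completes the proof. □

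The last term in Proposition 2 is the bias due to the pseudo-reward. We next show that, for $a=a_\delta$, it is absorbed by the other terms for every value of $c$.

**Proposition 3.** *If $\ell\le T$, then $a_\delta\le2T/K$, $\ \max\{K,\ell\}/T\le b^2\le2$, and*

$$\frac{(a_\delta K)^2}{b^2T}\lesssim K+\ell H_b(\ell)\le a_\delta K. \tag{12}$$

*Consequently $\Psi\le Kb$, and $\Psi\asymp K\sqrt{(K+\ell\Lambda)/T}$ whenever $c^2T\le K+\ell\Lambda$.*

*Proof.* By (6), $\ell\Lambda\le\ell\log(e+T/\ell)\le T\log(e+1)$. Thus $a_\delta K=K+\ell\Lambda\le2T$, and the bounds on $b$ follow. From $b^2\ge\ell/T$ we get $K\ell/(b^2T)\le K$ and $1/b\le T/\ell$. Hence $H_b(\ell)\le\Lambda$, which is the right inequality in (12).

Let $u=a_\delta K/(b^2T)\le1$. The left side of (12) is $u(K+\ell\Lambda)$, which is at most $2K$ if $\ell\Lambda\le K$. Suppose instead that $\ell\Lambda>K$, and let $r=\min\{K,T/\ell\}\ge1$. Then $b^2\le2\ell\Lambda/(uT)$, so

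$$\min\left\{\frac{K\ell}{b^2T},\frac1b\right\}\ge\min\left\{\frac{ur}{2\Lambda},\sqrt{\frac{ur}{2\Lambda}}\right\}\ge\frac{u\sqrt r}{2\Lambda}.$$

By (6), $H_b(\ell)\ge u\log(e+\sqrt r/(2\Lambda))$. Since $\Lambda=\log(e+r)$, the ratio $\log(e+\sqrt r/(2\Lambda))/\Lambda$ is a positive continuous function of $r\ge1$ that tends to $1/2$. Therefore $H_b(\ell)\gtrsim u\Lambda$, which proves (12).

The final claims follow from (12), because $a_\delta K\le b^2T$, with equality when $c^2T\le K+\ell\Lambda$. □

**Theorem 1.** *Consider any instance in $\mathcal P_c$.*

*(i) If $\delta\ge e^{-T}$, then Smoothed-Greedy$(a_\delta)$ satisfies $L_T\lesssim\Psi$ with probability at least $1-\delta$. This includes $c=0$.*

*(ii) If $c>0$, then with probability at least $1-\delta$, Fairly-Greedy satisfies*

$$L_T\lesssim\frac K{cT}\big(KH_c(1)+\ell H_c(\ell)\big)\le\frac{K(K+\ell)}{cT}\log\left(e+\frac1c\right).$$

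*When $c^2T\ge K+\ell\Lambda$, the middle expression is $O(\Psi)$.*

*Proof of Theorem 1.* For (i), apply Proposition 2 with $a=a_\delta$, so that $x=b$. By Proposition 3, $H_b(1)\le\log(e+1)$, and (12) absorbs the bias term. For (ii), apply Proposition 2 with $a=0$, so that $x=c$. If $c^2T\ge K+\ell\Lambda$, then $b=c$ and $H_c(1)\le\log(e+1)$. □

### 4.2 Analysis for Arbitrary Algorithms

Fix any algorithm, which may know $K$, $T$, $c$ and $\delta$. Write $\mathrm{kl}$ for the relative entropy between Bernoulli laws, and $\bar n_G$ for the average of $n_i$ over a set $G$ of arms. Let $B_\beta(x)$ be the law on $\{\beta,1\}$ with mean $x$.

**Lemma 4.** *Let $\nu^0,\nu^1$ be finitely supported instances with $\kappa_i=\mathrm{KL}(\nu_i^0\|\nu_i^1)<\infty$, and let $\mathbb P_0,\mathbb P_1$ be the corresponding laws of the run. Let $E$ be a set of final allocations on which $\sum_in_i\kappa_i\le D$. Then*

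$$\mathrm{kl}(\mathbb P_0(E),\mathbb P_1(E))\le D.$$

*In particular, if $\mathbb P_0(E)\ge1/2$ and $D<\ell/10$, then $\mathbb P_1(E)>\delta$.*

*Proof.* Abort the run just before any pull that would take $\sum_in_{t,i}\kappa_i$ above $D$. By the chain rule, the relative entropy between the two laws of the resulting transcript is at most $D$. A run ending in $E$ is never aborted, so this transcript determines whether $E$ occurs. Data processing gives the first claim.

The function $4\delta^{4/5}(1-\delta)$ increases on $(0,1/4]$, and its value at $1/4$ is $3\cdot4^{-4/5}<1$. Hence $\mathrm{kl}(1/2,\delta)=-\frac12\log(4\delta(1-\delta))\ge\ell/10$. The second claim follows by monotonicity of $\mathrm{kl}$. □

Our first construction moves utility between arms while keeping $M$ fixed. Let $G,G'$ be disjoint sets of $k$ arms each, let $\beta\ge0$ and $\Delta>0$, and suppose that

$$\max\{\Delta,5\beta/4\}\le x\le x'\le3/4-\Delta.$$

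A *swap* consists of two instances that agree outside $G\cup G'$ and have the following reward laws inside it.

| | arms in $G$ | arms in $G'$ |
|---|---|---|
| $\nu^0$ | $B_\beta(x)$ | $B_\beta(x'+\Delta)$ |
| $\nu^1$ | $B_\beta(x+\Delta)$ | $B_\beta(x')$ |

The two instances have the same $\lambda_*$.

**Lemma 5.** *For a swap, let $E=\{\lambda_*\bar n_G\le x+\Delta/2,\ \lambda_*\bar n_{G'}\le4x'\}$. Then Lemma 4 applies with $D=100k\Delta^2/\lambda_*$. Moreover, on $E^c$ under $\nu^0$, and on $E$ under $\nu^1$,*

$$\sum_{i\in G\cup G'}d(\mu_i,\lambda_*n_i)\ge\frac{k\Delta^2}{16x}.$$

*Proof.* For $u,v\in[5\beta/4,3/4]$ with $v>0$, bounding relative entropy by the $\chi^2$ divergence gives

$$\mathrm{KL}(B_\beta(u)\|B_\beta(v))\le\frac{(u-v)^2}{(v-\beta)(1-v)}\le\frac{20(u-v)^2}v.$$

On $E$, the sets $G$ and $G'$ therefore contribute at most $20k\Delta^2/\lambda_*$ and $80k\Delta^2/\lambda_*$ to $\sum_in_i\kappa_i$.

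For the second claim, convexity lets us replace the counts within each set by their average. Under $\nu^0$, on $E^c$, monotonicity and (3) bound the sum below by

$$k\min\{d(x,x+\Delta/2),\ d(x'+\Delta,4x')\}\ge k\min\left\{\frac{\Delta^2}{12x},\frac{x'}2\right\}\ge\frac{k\Delta^2}{16x}.$$

Under $\nu^1$, on $E$, the sum is at least $k\,d(x+\Delta,x+\Delta/2)\ge k\Delta^2/(16x)$. □

**Lemma 6.** *Consider the $2^J$ instances obtained by choosing one side of a swap on each of $J$ disjoint pairs of arms. Pair $j$ has parameters $x_j,x_j'$, and all pairs share $k=1$, $\beta$ and $\Delta$. If $\Delta^2\le\lambda_*/900$, then on one of these instances*

$$\mathbb P\left(\bar L_T\ge\frac{\Delta^2}{128}\sum_j\frac1{x_j}\right)>\frac14.$$

*Proof.* Let $E_j$ be the event of Lemma 5 for pair $j$. Say that pair $j$ *errs* if it is on side $0$ and $E_j$ fails, or on side $1$ and $E_j$ holds. By Lemma 4 and Pinsker's inequality, changing the side of pair $j$ changes the probability of $E_j$ by at most $\sqrt{1/18}<1/4$. Averaged over the instances, each pair thus errs with probability at least $3/8$.

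Give pair $j$ the weight $w_j=\Delta^2/(16x_j)$. Let $w=\sum_jw_j$, and let $X\in[0,w]$ be the total weight of the erring pairs. On some instance $\mathbb EX\ge3w/8$, which forces $\mathbb P(X\ge w/8)\ge2/7>1/4$. By (4) and Lemma 5, $\bar L_T\ge X$. □

The logarithm in (2) comes from a second construction, in which an apparently constant arm has a rare large reward. For $x+\Delta\le1/2$, the relative entropy of the point mass at $x$ with respect to $B_x(x+\Delta)$ is

$$-\log\left(1-\frac\Delta{1-x}\right)\le\frac{\Delta}{1-x-\Delta}\le2\Delta. \tag{13}$$

**Theorem 2.** *There are universal constants $C_0,C_1$ with the following property. Let $T\ge C_0K$, $c\in[0,1/2]$ and $\delta\in[e^{-T},1/4]$. For every algorithm there is an instance in $\mathcal P_c$, with strictly positive rewards, on which*

$$\mathbb P(L_T\ge\Psi/C_1)>\delta.$$

*Proof of Theorem 2.* Put

$$\beta=\min\{b,1/2\},\qquad\gamma=\frac{K\ell}{bT},\qquad Q=\frac{\min\{\gamma,1\}}b.$$

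Then $\Psi=K^2/(bT)+\gamma\log(e+Q)$. We have $\beta\ge c$ and, by Proposition 3, $\beta\ge b/3$. All instances below are supported on $[\beta,1]$. Steps 1–3 bound $\bar L_T$ from below, and Step 4 passes to $L_T$.

In Steps 1 and 2, take $J=\lfloor K/2\rfloor$, $x=5\beta/4$ and $x'=5/8$. If $K$ is odd, give the remaining arm the constant reward $1$. Then $\lambda_*\ge K/(4T)$. Both steps use $\Delta\le b/60\le\beta/20$, so the conditions on a swap hold.

*Step 1: the term $K^2/(bT)$.* Apply Lemma 6 to $J$ pairs with $\Delta=\frac1{60}\sqrt{K/T}$. On some instance, $\bar L_T\gtrsim K^2/(bT)$ with probability greater than $1/4\ge\delta$.

*Step 2: the term $\gamma$.* Apply Lemma 5 to a single swap with $k=J$ and $\Delta=\frac1{60}\sqrt{\ell/T}$. Here $D\le\ell/18$. By Lemma 4, either $\mathbb P_0(E^c)>1/2$ or $\mathbb P_1(E)>\delta$. So on one of the two instances, $\bar L_T\ge J\Delta^2/(16x)\gtrsim\gamma$ with probability greater than $\delta$.

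*Step 3: the term $\gamma\log(e+Q)$.* Step 2 suffices if $Q<10^5$, so assume $Q\ge10^5$. Then $\beta=b\le10^{-5}$. Since $\ell\le b^2T$, we also have $\gamma\le Kb$ and $K\ge Q$. Set

$$k=\lceil\gamma\rceil\le K/2,\qquad\Delta=\frac{\min\{\gamma,1\}}{500}=\frac{bQ}{500}.$$

These satisfy $\gamma/500\le k\Delta\le\gamma/250$.

Form $\lfloor K/(2k)\rfloor$ disjoint groups of $k$ arms, and let $F$ be their union. Then $K/4\le|F|\le K/2$. Let $\nu^0$ give the constant reward $b$ on $F$ and the constant reward $1$ elsewhere, so that $\lambda_*\ge K/(2T)$. If $\bar n_F>4bT/K$, then convexity, (3) and Proposition 3 give

$$\bar L_T\ge|F|\,d(b,2b)\ge Kb/16\ge\Psi/16.$$

If this event has probability greater than $1/4$, the step is complete.

Otherwise, $\bar n_F\le4bT/K$ with probability at least $3/4$. On that event, at least two thirds of the groups have average count at most $12bT/K$. Hence some fixed group $G$ satisfies

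$$\mathbb P_0(E)\ge1/2,\qquad\text{where }E=\{\bar n_G\le12bT/K\}.$$

Obtain $\nu^1$ by changing the arms of $G$ to $B_b(b+\Delta)$. By (13), Lemma 4 applies with

$$D=\frac{24k\Delta bT}{K}\le\frac{24\ell}{250}<\frac{\ell}{10}.$$

Thus $\mathbb P_1(E)>\delta$. Under $\nu^1$ we have $\lambda_*\le K/T$, and also $\Delta\ge200b$. On $E$, it follows that

$$\bar L_T\ge k\,d(b+\Delta,12b)\ge k\Delta\log\frac{\Delta}{12eb}\ge\frac\gamma{500}\log\frac Q{6000e}\gtrsim\gamma\log(e+Q).$$

*Step 4: the integer benchmark.* Choose the construction for the larger of the two terms of $\Psi$. It gives $\bar L_T\gtrsim\Psi$ with probability greater than $\delta$. If $T\ge36K$, all its means satisfy $\mu_i\ge b/3\ge\frac13\sqrt{K/T}\ge2\lambda_*$. By (5),

$$\bar L_T-L_T\le\frac{6K}T\cdot\frac{K^2}{bT}\le\frac{6\Psi}{C_0}.$$

Taking $C_0$ large enough completes the proof. □

Theorems 1 and 2 identify the minimax rate as $\Psi$. For $\delta<e^{-T}$ the rate is $\Theta(K)$. Indeed, $\Psi\asymp K$ already at $\delta=e^{-T}$, while round-robin allocation always has $\bar L_T\le M\log(2K/M)\le2K/e$.

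### 4.3 Analysis for Individual Instances

The hardest instances combine many small means with many large ones. To describe other instances, define

$$\lambda_\mu=\frac MT+\frac{K^2}{T^2},\qquad\Gamma_T(\mu)=\sum_{i=1}^K\frac{\lambda_\mu}{\mu_i+\sqrt{\lambda_\mu}}.$$

We always have $\Gamma_T(\mu)\lesssim K^{3/2}/\sqrt T$. If the means are within a constant factor of each other, then $\Gamma_T(\mu)\lesssim K^2/T$, however small they are.

**Theorem 3.** *(i) On every instance in $\mathcal P_0$ and for every $T\ge2K$, Smoothed-Greedy$(1)$ satisfies $\mathbb EL_T\lesssim\Gamma_T(\mu)$.*

*(ii) Let $\mu\in(0,1/2]^K$ and $T\ge\max\{C_0K,K^2/M\}$, for a large enough universal $C_0$. For every algorithm, even one that is given $\mu$, there is a Bernoulli instance with means $\mu_i'\in[\mu_i,\mu_i+\sqrt{M/T}]$ on which*

$$\mathbb EL_T\gtrsim\Gamma_T(\mu)\asymp\Gamma_T(\mu').$$

*Proof of Theorem 3.* (i) We first bound the price. Let $W_i=\sup_{s\ge0}(U_i(s)-2\mu_is)$ and $\bar W=K^{-1}\sum_iW_i$. By (10) with $\theta=1$, we have $\mathbb Ee^{W_i/2}\le2$. Convexity then gives $\mathbb Ee^{\bar W/2}\le2$.

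Put $u_i=n_i-1$. By (8), $\widehat\lambda u_i^2\le2\mu_iu_i+W_i+1$, and this also holds when $u_i=0$. Hence

$$u_i\le2\mu_i/\widehat\lambda+\sqrt{(W_i+1)/\widehat\lambda}.$$

Summing and using the Cauchy–Schwarz inequality, we get

$$\frac T2\le T-K\le\frac{2M}{\widehat\lambda}+K\sqrt{\frac{1+\bar W}{\widehat\lambda}}.$$

One of the last two terms is at least $T/4$, so $\widehat\lambda\le16(1+\bar W)\lambda_\mu$.

For integers $k\ge1$, let $A_k=\{k-1\le\bar W<k\}$. Then $\mathbb P(A_k)\le2e^{-(k-1)/2}$, and $\widehat\lambda\le32k\lambda_\mu$ on $A_k$. Apply Lemma 2 with $a=1$, $c=0$ and $\lambda=32k\lambda_\mu$, so that $h=\sqrt\lambda$. Call the resulting variables $Z_{i,k}$.

We have $\lambda^2/h_i^3\le\lambda/h_i$ and $H(z)\le1+z$. When the indicator in (9) equals one, we also have $h_i/h\le1+16Z_{i,k}$. Thus, on $A_k$,

$$d(\mu_i,\widehat\lambda n_i)\lesssim\lambda+\frac\lambda{h_i}(1+Z_{i,k})^3\lesssim\frac{k\lambda_\mu}{\mu_i+\sqrt{\lambda_\mu}}(1+Z_{i,k})^3,$$

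where the last step uses $\mu_i+\sqrt{\lambda_\mu}\le2$. The sixth moments of the $Z_{i,k}$ are bounded by a universal constant. By (4) and the Cauchy–Schwarz inequality,

$$\mathbb EL_T\lesssim\Gamma_T(\mu)\sum_{k\ge1}k\sqrt{\mathbb P(A_k)}\lesssim\Gamma_T(\mu).$$

(ii) Order the arms so that $\mu_1\le\dots\le\mu_K$. Put

$$\Delta=\frac1{30}\sqrt{M/T},\qquad \Sigma=\sum_i\frac1{\mu_i+\Delta}.$$

Form swaps on the pairs $(2j-1,2j)$ with $\beta=0$, $x_j=\mu_{2j-1}+\Delta$ and $x_j'=\mu_{2j}+\Delta$. If $K$ is odd, make the last arm Bernoulli with mean $\mu_K+\Delta$.

Every resulting instance has $\mu_i'-\mu_i\in[\Delta,2\Delta]$. Since $K\sqrt{M/T}\le M$, its total mean lies in $[M,2M]$. In particular, $\Delta^2\le\lambda_*/900$ and $\lambda_{\mu'}\asymp\lambda_\mu\asymp\Delta^2$. It follows that $\Gamma_T(\mu')\asymp\Gamma_T(\mu)\asymp\Delta^2\Sigma$.

The ordering gives $\sum_j1/x_j\ge\Sigma/3$. By Lemma 6, one of the instances has $\bar L_T\ge\Delta^2\Sigma/384$ with probability greater than $1/4$. For large $C_0$ we have $\Delta\ge4M/T\ge2\lambda_*$, so (5) gives

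$$\bar L_T-L_T\le8(M/T)^2\Sigma\le\frac{7200}{C_0}\Delta^2\Sigma\le\frac{\Delta^2\Sigma}{768}.$$

Since $L_T\ge0$, the claim follows. □

## 5 Discussion: The Role of the Pseudo-Reward

Without a pseudo-reward, the greedy rule can fail when the floor is small. Take $K=2$ and $c=1/T$. Let arm 1 pay $c$ or $1$ with equal probability, and let arm 2 always pay $1$. If the first reward of arm 1 is $c$, its Fairly-Greedy index is $(\log2)/T$. The index of arm 2 never falls below $1/T$, so arm 1 is never pulled again. Comparing with an even split shows that

$$L_T\ge\tfrac12\log\lfloor T/2\rfloor-\log2$$

with probability at least $1/2$. On the same instance, Smoothed-Greedy$(1)$ has expected loss $O(1/T)$ by Theorem 3.

One may also ask whether the algorithm in Theorem 1(i) has to know $\delta$. It does, as in the estimation problem of Mourtada (2025). For $K=2$ and $c=0$ the minimax rate is $\sqrt{\ell/T}$. An algorithm that is optimal at constant confidence must instead pay order $\ell/\sqrt T$.

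**Proposition 4.** *Let $K=2$ and $A\ge1$. Suppose that an algorithm satisfies $\mathbb P(L_T>A/\sqrt T)\le1/2$ on every instance in $\mathcal P_0$. If $25600A^2\le\ell\le\sqrt T$, then on some instance*

$$\mathbb P\left(L_T\ge\frac{\ell}{3200A\sqrt T}\right)>\delta.$$

*Proof.* Put $x=8A/\sqrt T$ and $\Delta=\ell/(50xT)$, so that $8x\le\Delta\le1/400$. Let $\nu^0$ have the constant rewards $(x,1)$, and obtain $\nu^1$ by changing arm 1 to $B_x(x+\Delta)$. On both instances $\lambda_*\in[1/T,2/T]$, and (5) gives $\bar L_T-L_T\le16/(xT^2)\le x/8$.

Let $E=\{n_1\le2xT\}$. Under $\nu^0$, on $E^c$, we have $L_T>d(x,2x)-x/8\ge A/\sqrt T$. Hence $\mathbb P_0(E)\ge1/2$. By (13), Lemma 4 applies with $D=4xT\Delta<\ell/10$, so $\mathbb P_1(E)>\delta$.

Under $\nu^1$, on $E$, we have $\lambda_*n_1\le4x\le(x+\Delta)/2$. By (3), $L_T\ge(x+\Delta)/8-x/8=\Delta/8$, which is the claimed bound. □

## 6 Conclusion

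The minimax high-probability loss for learning a proportionally fair allocation is given by (2), up to universal constants. A greedy rule with a pseudo-reward attains it with or without a reward floor, and Fairly-Greedy attains it once $c^2T\ge K+\ell\Lambda$. With pseudo-reward one, the rule is also locally minimax optimal in expectation under the conditions of Theorem 3. We have not optimized the constants, and their sharp values remain open.

## References

Antos, A., Grover, V., and Szepesvári, C. (2010). Active learning in heteroscedastic noise. *Theoretical Computer Science*, 411:2712–2728.

Aznag, A., Cummings, R., and Elmachtoub, A. N. (2026). A complexity measure for active learning in multi-group mean estimation. arXiv:2606.14690.

Berthet, Q. and Perchet, V. (2017). Fast rates for bandit optimization with upper-confidence Frank-Wolfe. In *Advances in Neural Information Processing Systems*. arXiv:1702.06917.

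Carpentier, A., Lazaric, A., Ghavamzadeh, M., Munos, R., and Auer, P. (2011). Upper-confidence-bound algorithms for active learning in multi-armed bandits. In *Algorithmic Learning Theory*.

Garivier, A., Ménard, P., and Stoltz, G. (2019). Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 44(2):377–399.

Hu, F., Zhang, L.-X., and He, X. (2009). Efficient randomized-adaptive designs. *Annals of Statistics*, 37(5A):2543–2560.

Kelly, F. P., Maulloo, A. K., and Tan, D. K. H. (1998). Rate control for communication networks: shadow prices, proportional fairness and stability. *Journal of the Operational Research Society*, 49(3):237–252.

Mourtada, J. (2025). Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. arXiv:2504.21787.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

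van der Hoeven, D., Olkhovskaia, J., and van Erven, T. (2025). Nearly minimax discrete distribution estimation in Kullback-Leibler divergence with high probability. arXiv:2507.17316.

Wang, L., Bai, Y., Sun, W., and Joachims, T. (2021). Fairness of exposure in stochastic bandits. In *International Conference on Machine Learning*, pages 10686–10696.

Wang, T. and Rudin, C. Bandit learning for proportionally fair allocations, simply solved. Manuscript.

Weber, R. (1992). On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 2(4):1024–1033.
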